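# Borrowing From the Future: A Short Proof of the Error Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Ying showed that, in the diffusion approximation, the parameter distribution of their "borrowing from the future" algorithm stays close to that of unbiased stochastic gradient descent at all times. We give a short proof of this theorem. It differentiates one scalar quantity, the pairing of a forward and a backward solution under a weight that moves linearly between the two equilibria. It needs no Poincaré inequality, no Hessian bound and no estimate of the gradient bias. For a fixed learning rate and batch size, the bound on the squared error improves from $O(\epsilon^2)$ to $O(\epsilon^4)$, where $\epsilon$ is the time step of the environment. An example shows that this order is sharp.

## 1. Introduction

An unbiased gradient of the mean-square Bellman residual calls for two independent transitions out of one state, while an observed trajectory contains only one (Baird, 1995). The borrowing from the future (BFF) algorithm of Zhu and Ying (2020), cited below as [ZY], uses the next increment of the trajectory as the missing transition.

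**Background.** The analysis in [ZY] models BFF and unbiased stochastic gradient descent (SGD) by two Fokker–Planck equations. Let $\eta$ be the learning rate divided by the batch size. The main result, [ZY, Theorem 4], states that the two densities satisfy

$$
\|p(t)-\hat p(t)\|_*^2\le \Big(1+O\big(\epsilon^2/\eta\big)\Big)\,O(\epsilon^2)\qquad\text{for all }t\ge0, \tag{1.1}
$$

where $\|\cdot\|_*$ is the $L^2$ norm weighted by the inverse of the equilibrium density.

**Related work.** Zhu, Izzo and Ying (2020) extend BFF to control problems and prove a different estimate in the same kind of norm. We know of no proof of (1.1) other than the original one. Our tools come from the perturbation theory and numerical analysis of parabolic equations (see Section 2.2).

**Contributions.** We prove (1.1), and the two estimates that precede it in [ZY], under weaker hypotheses. No result of [ZY] is used. The only outside input is the spectral theorem for the self-adjoint operator defined by a closed quadratic form.

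**Organization.** Section 2 presents the model and the idea, and Section 3 recalls the algorithms. Section 4 states the estimates, whose complete proofs are in Appendices A–C. Section 5 and Appendix D examine the dependence on $\eta$ and are not needed for those proofs.

## 2. Models and key ideas

Under a fixed policy, the state evolves by

$$
\Delta s_m:=s_{m+1}-s_m=\epsilon\,\alpha(s_m)+\sqrt\epsilon\,\sigma(s_m)Z_m,\qquad 0<\epsilon\le1, \tag{2.1}
$$

where the $Z_m$ are independent standard Gaussian vectors in $\mathbb R^{d_s}$. As in the computations of [ZY], the increments are given by (2.1) with no boundary correction. Functions of the state are thus defined on $\mathbb R^{d_s}$, and are periodic if the state space is a torus.

Given a reward $R$, a discount factor $\gamma\in(0,1)$ and an approximate value function $V$, the Bellman residual is

$$
f(s,s';\theta)=R(s)+\gamma V(s';\theta)-V(s;\theta).
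$$

The parameter $\theta$ ranges over a bounded open set $\Omega\subset\mathbb R^d$.

### 2.1. Main ideas and results

Each Fokker–Planck equation is a symmetric heat flow with respect to its own equilibrium density, $\rho$ for unbiased SGD and $\hat\rho$ for BFF. We pair the forward BFF solution $\hat u=\hat p/\hat\rho$ with a backward solution $v$ of the unbiased flow:

$$
\Phi(r)=\int_\Omega \hat u(r)\,v(r)\Big[\frac{t-r}{t}\,\hat\rho+\frac rt\,\rho\Big]d\theta,\qquad 0\le r\le t. \tag{2.2}
$$

If the two flows were equal, $\Phi$ would be constant. In general, $\Phi'$ contains the time derivatives $\hat u'$ and $v'$, which can be as large as $1/r$ and $1/(t-r)$. The weight in (2.2) makes them appear only as $r\hat u'$ and $(t-r)v'$, and these are bounded.

The proof therefore has three steps.

- The two objective functions differ by $O(\epsilon^2)$ (Lemma 1).
- The ratio of the two equilibria is then $1+O(\epsilon^2/\eta)$ (Theorem 2).
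- By (2.2), flows with close equilibria and close diffusion constants stay close at all times (Theorem 3).

### 2.2. Discussion on related work

The proof in [ZY] is an energy estimate for $\hat p-p$, with the difference of the two operators as a source term. Bounding the source takes a bound on the gradient bias and two further energy estimates, one for $\hat p$ and one for $\nabla\hat p$. The last of these differentiates both the equation and its boundary condition, and uses a Hessian bound. All three energy estimates are closed with a Poincaré inequality and Gronwall's lemma. One differentiation of (2.2) replaces this entire chain. The comparison of the objectives also becomes shorter, since a second-order Taylor expansion replaces a fifth-order one.

Pairing a forward and a backward solution is Duhamel's classical device. For stability estimates for symmetric diffusions with a common reference measure, see Chen, Qian, Hu and Zheng (1998). The combination of duality with time weights is borrowed from finite element estimates for nonsmooth data (Luskin and Rannacher, 1982; Thomée, 2006, Chapter 3). Stability under small relative changes of a quadratic form is also familiar from analytic perturbation theory (Kato, 1976, Chapters VII and IX). We claim none of these principles. Our addition is the moving weight in (2.2), which handles the change of reference measure directly, and its application to BFF.

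## 3. Algorithms

Both algorithms are mini-batch SGD with learning rate $\tau$ and batch size $M$, so that $\eta=\tau/M$. They differ in the gradient assigned to a sample $s_m$.

**Algorithm 1 [Uncorrelated sampling].** Draw a second, independent successor $s'_{m+1}$ of $s_m$, and use
$$f(s_m,s_{m+1};\theta)\,\nabla_\theta f(s_m,s'_{m+1};\theta).$$

**Algorithm 2 [BFF-loss].** Use
$$\tfrac12\nabla_\theta\big[f(s_m,s_{m+1};\theta)\,f(s_m,s_m+\Delta s_{m+1};\theta)\big].$$

Introduce the conditional means

$$
\bar f(s;\theta)=\mathbb E[f(s,s_{m+1};\theta)\mid s_m=s],\qquad
\hat f(s;\theta)=\mathbb E[f(s,s+\Delta s_{m+1};\theta)\mid s_m=s],
$$

and put $j=\frac12\bar f^2$ and $\hat j=\frac12\bar f\hat f$. The objectives and noise levels that [ZY] assigns to the two algorithms are

$$
J=\mathbb E\,j,\qquad \hat J=\mathbb E\,\hat j,\qquad \Sigma=\operatorname{Var}j,\qquad \hat\Sigma=\operatorname{Var}\hat j.
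$$

Means and variances are taken over the sampled state $s_m$, whose law is arbitrary. In the notation of [ZY], $\hat J=J+\tilde J$ and $\hat\Sigma=\Sigma+\tilde\Sigma$. The factor $\frac12$ in $\hat j-j$ is omitted in [ZY, (4.2)], which affects only constants.

## 4. Error estimates

Throughout, $C$ denotes a constant depending only on $d_s$ and on the numbers $K$ and $c$ in Assumptions A and B below.

### 4.1. Difference between the objective functions

**Assumption A.** The functions $\alpha$, $\sigma$ and $s'\mapsto f(s,s';\theta)$ are $C^2$. They and their first two derivatives are bounded by $K$, uniformly in all variables.

**Lemma 1.** *Under Assumption A, for all $s$ and $\theta$,*

$$
|\hat f-\bar f|+|\hat j-j|+|\hat J-J|+|\hat\Sigma-\Sigma|\le C\epsilon^2 .
$$

For comparison, [ZY, Lemma 1] assumes three bounded derivatives of $\alpha$, four of $\sigma$ and five of $f$.

*Proof.* See Appendix A.

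### 4.2. Difference between the asymptotic distributions

**Assumption B.** The variances $\Sigma$ and $\hat\Sigma$ are independent of $\theta$ and are at least $c>0$. Moreover, $\epsilon^2\le\eta$.

This is the regime of [ZY], where the variances are constants of order one and $\epsilon^2/\eta$ is small. Any other fixed upper bound on $\epsilon^2/\eta$ would only change $C$.

Put $D=\eta\Sigma/2$ and $\hat D=\eta\hat\Sigma/2$. As in [ZY], the theorems concern the diffusion models of the two algorithms,

$$
\partial_tp=\nabla\cdot\big(p\nabla J+D\nabla p\big),\qquad
\partial_t\hat p=\nabla\cdot\big(\hat p\nabla\hat J+\hat D\nabla\hat p\big). \tag{4.1}
$$

Both equations have zero normal flux on $\partial\Omega$ and the same initial probability density $p_0$. Solutions are understood in the usual weak sense, recalled in (C.1).

**Theorem 2.** *Under Assumptions A and B, the probability densities $p^\infty\propto e^{-J/D}$ and $\hat p^\infty\propto e^{-\hat J/\hat D}$ are steady states of (4.1), and*

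$$
\Big\|\frac{\hat p^\infty}{p^\infty}\Big\|_{L^\infty}\le1+C\frac{\epsilon^2}{\eta}.
$$

*Furthermore,*

$$
\delta:=\Big\|\log\frac{\hat p^\infty}{p^\infty}\Big\|_{L^\infty}+\Big|\log\frac{\hat D}{D}\Big|\le C\Big(\epsilon^2+\frac{\epsilon^2}{\eta}\Big). \tag{4.2}
$$

*Proof.* See Appendix B.

### 4.3. Difference between finite time distributions

Define $\|h\|_*^2=\int_\Omega h^2/p^\infty\,d\theta$.

**Theorem 3.** *Suppose that Assumptions A and B hold and that $\|p_0\|_*<\infty$. Then, for all $t\ge0$,*

$$
\|p(t)-\hat p(t)\|_*\le\tfrac72\,(e^\delta-1)\,\|p_0\|_* . \tag{4.3}
$$

*Consequently, with $C_*=C(1+1/\eta)\|p_0\|_*^2$,*

$$
\|p(t)-\hat p(t)\|_*^2\le C\|p_0\|_*^2\Big(\epsilon^2+\frac{\epsilon^2}{\eta}\Big)^2\le C_*\Big(1+\frac{\epsilon^2}{\eta}\Big)\epsilon^2 . \tag{4.4}
$$

The last bound is (1.1). Its constant compares with the original one as follows.

- The constant in [ZY] involves a weighted $H^1$ norm of the initial density. Here the weighted $L^2$ norm suffices.
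- The constant in [ZY] also depends on $\eta$. It does so through the Poincaré constant $\lambda$ of the equilibrium, and through the factor $D$, which is suppressed in [ZY, Appendix C]. Section 5 shows that the factor $1/\eta$ in $C_*$ cannot be removed in general.
- That factor can be dropped if $\eta\ge\epsilon$, by the first inequality in (4.4). It can also be dropped if the spectral gap $D\lambda$ is bounded below and the gradient bias is controlled as in [ZY] (Appendix D).

*Proof.* See Appendix C.

## 5. An example

The following example attains the order $\epsilon^4/\eta^2$ in (4.4). Let $s=(x,y)$ lie on the two-dimensional torus, let $\Omega=(0,1)$, and take

$$
\alpha=(\sin^2x,\,0),\qquad \sigma=\operatorname{diag}(1,0),\qquad R=2+\cos y,\qquad V=\frac{\theta\sin x}{R}.
$$

Sample $s_m$ with $x=0$ and $y$ uniform. At these states, $\bar f=R$ and $\hat f=R+\gamma a_\epsilon\theta/R$. Here, for independent standard normal variables $Z$ and $Z'$,

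$$
a_\epsilon=\mathbb E\sin\big(\epsilon\sin^2(\sqrt\epsilon Z)+\sqrt\epsilon Z'\big)
=e^{-\epsilon/2}\,\mathbb E\sin\big(\epsilon\sin^2(\sqrt\epsilon Z)\big)=(1+o(1))\,\epsilon^2,
$$

by dominated convergence. Thus $j=R^2/2$ and $\hat j=j+\gamma a_\epsilon\theta/2$. In particular, $\hat\Sigma=\Sigma$ is a positive absolute constant, and both objectives have zero Hessian.

The equilibria are $p^\infty=1$ and $\hat p^\infty\propto e^{-k\theta}$, with $k=\gamma a_\epsilon/(\eta\Sigma)$. Starting from $p_0=1$, we have $p(t)=1$ and $\hat p(t)\to\hat p^\infty$ in $L^2$. Therefore

$$
\lim_{t\to\infty}\|p(t)-\hat p(t)\|_*^2=\frac k2\coth\frac k2-1\asymp\frac{\epsilon^4}{\eta^2}
$$

for small $\epsilon$ and $\eta\ge\epsilon^2$. So the first bound in (4.4) is sharp for $\epsilon^2\le\eta\le1$. Taking $\eta$ to be a fixed multiple of $\epsilon^2$ shows that the constant in (1.1) must be allowed to grow like $1/\eta$.

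## Appendix A. Proof of Lemma 1

Fix $s$ and $\theta$, let $Z$ be a standard Gaussian vector, and set

$$
F(y)=f(s,s+y;\theta),\qquad Y(x)=\epsilon\,\alpha(x)+\sqrt\epsilon\,\sigma(x)Z,\qquad G(x)=\mathbb E\,F(Y(x)).
$$

Then $\bar f=G(s)$, and conditioning on $s_{m+1}$ gives $\hat f=\mathbb E\,G(s+Y(s))$.

Let $W$ be $Y(x)$ or one of its first or second partial derivatives in $x$. Then $|\mathbb EW|\le C\epsilon$ and $\mathbb E|W|^2\le C\epsilon$, so

$$
\big|\mathbb E[\nabla F(Y)\cdot W]\big|\le|\nabla F(0)|\,|\mathbb EW|+C\,\mathbb E\big[|Y||W|\big]\le C\epsilon .
$$

It follows that

$$
\partial_iG=\mathbb E[\nabla F(Y)\cdot\partial_iY]\quad\text{and}\quad
\partial_{ik}G=\mathbb E\big[\nabla F(Y)\cdot\partial_{ik}Y+\partial_iY\cdot\nabla^2F(Y)\,\partial_kY\big]
$$

are bounded by $C\epsilon$, uniformly in $x$. Taylor's formula now gives

$$
|\hat f-\bar f|\le|\nabla G(s)|\,|\mathbb EY(s)|+\tfrac12\|\nabla^2G\|_{L^\infty}\,\mathbb E|Y(s)|^2\le C\epsilon^2 .
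$$

The other three bounds follow from $|\bar f|,|\hat f|\le K$ and the identities

$$
\hat j-j=\tfrac12\bar f(\hat f-\bar f),\qquad \hat J-J=\mathbb E(\hat j-j),\qquad \hat\Sigma-\Sigma=\operatorname{Cov}(\hat j-j,\ \hat j+j).\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 2

This step is essentially as in [ZY]. Both densities have identically zero flux, so they are steady states. By Lemma 1 and $\Sigma,\hat\Sigma\ge c$,

$$
\Big|\log\frac{\hat D}{D}\Big|\le C\epsilon^2,\qquad
b:=\Big\|\frac{\hat J}{\hat D}-\frac JD\Big\|_{L^\infty}=\frac2\eta\Big\|\frac{\hat J}{\hat\Sigma}-\frac J\Sigma\Big\|_{L^\infty}\le C\frac{\epsilon^2}\eta .
$$

The ratio of $e^{-\hat J/\hat D}$ to $e^{-J/D}$ lies in $[e^{-b},e^b]$, and hence so does the ratio of their integrals. Thus $|\log(\hat p^\infty/p^\infty)|\le2b$, which proves (4.2). Since $\epsilon^2\le\eta$, we also have $e^{2b}\le1+C\epsilon^2/\eta$. $\blacksquare$

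## Appendix C. Proof of Theorem 3

Write $\rho=p^\infty$, $\hat\rho=\hat p^\infty$ and $\|w\|_\rho^2=\int w^2\rho$. Integrals without limits are over $\Omega$, and primes denote time derivatives.

**Standard facts about one flow.** With $u=p/\rho$, the flux in (4.1) is $D\rho\nabla u$. The equation and its boundary condition therefore have the weak form

$$
\int u'w\,\rho=-D\int\nabla u\cdot\nabla w\;\rho\qquad\text{for all }w\in H^1(\Omega). \tag{C.1}
$$

Since $\rho$ is bounded above and away from zero, the form $D\|\nabla w\|_\rho^2$ with domain $H^1(\Omega)$ is closed in $L^2(\rho)$. It thus equals $\|A^{1/2}w\|_\rho^2$ for a self-adjoint operator $A\ge0$ (Kato, 1976, Chapter VI, §2), and the solution of (C.1) is $u(r)=e^{-rA}u(0)$. This solution is continuous in $L^2$ for $r\ge0$ and smooth with values in $H^1$ for $r>0$.

For $x\ge0$ we have $e^{-x}\le1$, $xe^{-x}\le\frac12$ and $\int_0^\infty xe^{-2rx}dr\le\frac12$. By the spectral theorem, for any $u(0)\in L^2(\rho)$,

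$$
\|u(r)\|_\rho\le\|u(0)\|_\rho,\qquad
\|r\,u'(r)\|_\rho\le\tfrac12\|u(0)\|_\rho,\qquad
\int_0^\infty D\|\nabla u\|_\rho^2\,dr\le\tfrac12\|u(0)\|_\rho^2 . \tag{C.2}
$$

The same statements hold for $\hat u=\hat p/\hat\rho$, with $\hat D,\hat\rho$ in place of $D,\rho$.

**Comparison of the two flows.** Put $\kappa=e^{\delta/2}-e^{-\delta/2}$ and $N=\|\hat u(0)\|_{\hat\rho}$. The definition of $\delta$ gives $N\le e^{\delta/2}\|p_0\|_*$ and

$$
|\hat\rho-\rho|\le\kappa\sqrt{\hat\rho}\,\sqrt{\rho},\qquad
|\hat D\hat\rho-D\rho|\le\kappa\sqrt{\hat D\hat\rho}\,\sqrt{D\rho}. \tag{C.3}
$$

Fix $t>0$ and $\varphi$ with $\|\varphi\|_\rho=1$, and let $v(r)=e^{-(t-r)A}\varphi$. Then $v$ satisfies (C.1) and (C.2) with time reversed. Define $\Phi(r)=\int\hat u\,v\,\rho_r$ as in (2.2), where

$$
\rho_r=\hat\rho-\frac rt(\hat\rho-\rho)=\rho+\frac{t-r}t(\hat\rho-\rho).
$$

Differentiate $\Phi$ on $(0,t)$. Use the first expression for $\rho_r$ in the term containing $\hat u'$, and the second in the term containing $v'$. The weak forms of the two equations give

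$$
\Phi'(r)=\int\nabla\hat u\cdot\nabla v\,(D\rho-\hat D\hat\rho)
+\frac1t\int\big[(t-r)\,\hat u\,v'-r\,\hat u'v-\hat u\,v\big](\hat\rho-\rho).
$$

Now apply (C.3), the Cauchy–Schwarz inequality and (C.2). The time integral of the absolute value of the first term is at most

$$
\kappa\Big(\int_0^t\hat D\|\nabla\hat u\|_{\hat\rho}^2\,dr\Big)^{1/2}\Big(\int_0^tD\|\nabla v\|_\rho^2\,dr\Big)^{1/2}\le\tfrac12\kappa N .
$$

The second term is bounded in absolute value by $(\frac12+\frac12+1)\kappa N/t$ at every $r$. Since $\Phi$ is continuous on $[0,t]$, we obtain $|\Phi(t)-\Phi(0)|\le\frac52\kappa N$.

Because $e^{-tA}$ is symmetric in $L^2(\rho)$, the endpoint values are

$$
\Phi(0)=\int\frac{p_0}{\rho}\,(e^{-tA}\varphi)\,\rho=\int p(t)\,\varphi,\qquad
\Phi(t)=\int\hat p(t)\,\varphi-\int\hat u(t)\,\varphi\,(\hat\rho-\rho).
$$

The last integral is at most $\kappa N$ in absolute value, again by (C.2) and (C.3). Hence

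$$
\Big|\int\big(\hat p(t)-p(t)\big)\varphi\Big|\le\tfrac72\kappa N\le\tfrac72(e^\delta-1)\|p_0\|_* .
$$

Taking the supremum over $\|\varphi\|_\rho=1$ proves (4.3).

Finally, (4.2) and $\epsilon^2\le\min(1,\eta)$ give $e^\delta-1\le C(\epsilon^2+\epsilon^2/\eta)$. Together with $(\epsilon^2+\epsilon^2/\eta)^2\le(1+1/\eta)(1+\epsilon^2/\eta)\epsilon^2$, this proves (4.4). $\blacksquare$

## Appendix D. The constant in the presence of a spectral gap

Theorem 3 uses neither a Poincaré inequality nor a bound on $\nabla(\hat J-J)$. When both are available, the same pairing allows $1/\eta$ in $C_*$ to be replaced by $1/(\eta\lambda)$.

**Proposition 4.** *In the setting of Theorem 3, suppose that $|\nabla J|\le K$ and $|\nabla(\hat J-J)|\le K\epsilon^2$. Suppose also that, for some $\lambda>0$, we have $\|\nabla w\|_\rho^2\ge\lambda\|w\|_\rho^2$ whenever $w\in H^1(\Omega)$ and $\int w\rho=0$. Then, for all $t\ge0$,*

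$$
\|p(t)-\hat p(t)\|_*^2\le C\|p_0\|_*^2\Big(\epsilon^2+\frac1{\eta\lambda}\cdot\frac{\epsilon^2}\eta\Big)\epsilon^2 .
$$

The two gradient bounds hold, with a larger $K$, if $\nabla_\theta f$ also satisfies Assumption A. This follows from Lemma 1 applied to $\nabla_\theta f$ and the product rule.

*Proof.* Keep the notation of Appendix C and put $q=\hat\rho/\rho$. Then $q\le C$ and

$$
D|\nabla\log q|=\big|\nabla J-(\Sigma/\hat\Sigma)\nabla\hat J\big|\le C\epsilon^2,\qquad |D-\hat D|\le C\epsilon^2\sqrt{D\hat D}.
$$

Let $\Psi(r)=\int\hat u\,v\,\hat\rho$, so that $\Psi(t)-\Psi(0)=\int(\hat p(t)-p(t))\varphi$. Testing the equation for $\hat u$ with $v$, and the equation for $v$ with $q\hat u$, gives

$$
\Psi'=(D-\hat D)\int\nabla\hat u\cdot\nabla v\;\hat\rho+D\int\hat u\,\nabla\log q\cdot\nabla v\;\hat\rho .
$$

By (C.2),

$$
|\Psi(t)-\Psi(0)|\le C\epsilon^2N\Big(1+\int_0^t\|\nabla v\|_\rho\,dr\Big).
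$$

The time integral vanishes if $\varphi$ is constant. Otherwise $z(r)=\|v(r)-\int\varphi\rho\|_\rho$ lies in $(0,1]$. The mean of $v$ is conserved, so

$$
zz'=D\|\nabla v\|_\rho^2\ge D\sqrt\lambda\;z\,\|\nabla v\|_\rho .
$$

Hence the time integral is at most $1/(D\sqrt\lambda)$. Since $N\le C\|p_0\|_*$ and $D\ge c\eta/2$, taking the supremum over $\varphi$ and squaring completes the proof. $\blacksquare$
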